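# Attained duality for free time problems

Claude

*Autonomous unpublished manuscript*

**Summary.** Nour expressed the minimum cost of a state-constrained free time problem as a supremum over locally Lipschitz subsolutions of the Hamilton-Jacobi equation. Under the same hypotheses, we show that the supremum is attained in the uniform closure of that class, by a continuous subsolution which is real-analytic and strict outside the union of the optimal trajectories. No constraint qualification is needed, and no modulus of continuity can be prescribed. This follows from a duality theorem for lower semicontinuous Lagrangians of any sign, convex and locally superlinear in the velocity, with no growth condition in the state and no compactness. There the dual value is a lower semicontinuous closure of the primal value, and an Aubry set joins the exceptional set. For positive Lagrangians of this kind, smooth duality holds for all initial points and all lower semicontinuous terminal costs on compact targets if and only if the point-to-point cost is lower semicontinuous.

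**Key words:** free time problems, duality, dual attainment, verification functions, Hamilton-Jacobi equations, Aubry set

## 1 Introduction

Nour [17] studies the problem

$$(Q)\ \begin{cases}\text{Minimize } T+\ell(\gamma(T)),\quad T\ge0,\\ \dot\gamma(t)\in F(\gamma(t))\ \text{ a.e. } t\in[0,T],\\ \gamma(0)=x_0,\quad \gamma([0,T])\subset A,\quad \gamma(T)\in C.\end{cases}$$

Here $A\subset\mathbb R^n$ is closed, $C$ is compact, and $\ell$ is lower semicontinuous (lsc) and bounded below. The multifunction $F$ has closed graph, nonempty compact convex values and linear growth, and some admissible trajectory has finite cost. His main theorem (see also Clarke and Nour [5]) states that $\min(Q)=\sup\psi(x_0)$. The supremum runs over the locally Lipschitz $\psi$ such that $\psi\le\ell$ on $C$ and $1+\langle\zeta,v\rangle\ge0$ for $x\in A$, $v\in F(x)$ and $\zeta$ in the limiting subdifferential $\partial_L\psi(x)$. A corollary allows $C^1$ functions instead, which extends the finite horizon duality of Vinter [19]. The linear programming approach [13], [10] gives similar formulas on compact sets with a bounded horizon.

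These suprema need not be attained, so optimality is certified by a sequence of functions. A single Lipschitz verification function is known to exist under a calmness or normality hypothesis [6], or for finite $C^2$ Lagrangians [18]. Without such hypotheses one uses the value function, which is only lsc [9]. We show that a single continuous verification function always exists for $(Q)$, and that it can be taken analytic away from the optimal trajectories. We also determine what happens to the duality when growth, compactness and positivity of the running cost are given up.

Let $\Omega\subset\mathbb R^n$ be open and nonempty. An *arc* is an absolutely continuous map $\gamma:[0,T]\to\Omega$ with $T\ge0$. We consider

$$(P)\qquad \text{Minimize } J(\gamma)+\ell(\gamma(T))\ \text{ over all arcs with }\gamma(0)=x_0,\qquad J(\gamma):=\int_0^TL(\gamma,\dot\gamma)\,dt,$$

under the following hypothesis.

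**(H1)** The functions $\ell:\Omega\to\mathbb R\cup\{+\infty\}$ and $L:\Omega\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are lsc, and $L(x,\cdot)$ is convex. For every compact $K\subset\Omega$ and every $R>0$ there is $b$ such that $L(x,v)\ge R\|v\|-b$ on $K\times\mathbb R^n$.

To recover $(Q)$, take $\Omega=\mathbb R^n$ and $x_0\in A$, put $\ell=+\infty$ outside $C$, and let $L(x,v)$ be $1$ if $x\in A$ and $v\in F(x)$, and $+\infty$ otherwise.

Let $V(x_0)$ be the infimum in $(P)$, and $d(x,y)$ the infimum of $J$ over the arcs from $x$ to $y$. The lower Hamiltonian is
$$h(x,p):=\inf_v\{L(x,v)+\langle p,v\rangle\}.$$
A *subsolution* is a continuous $u:\Omega\to\mathbb R$ such that $u(\gamma(0))\le J(\gamma)+u(\gamma(T))$ for every arc. It is *strict at* $z$ if it is $C^1$ near $z$ and $h(z,\nabla u(z))>0$. We use three classes:

- $\mathcal S$, the subsolutions $u\le\ell$;
- $\Psi$, the locally Lipschitz $\psi\le\ell$ with $h(x,\zeta)\ge0$ for all $x\in\Omega$ and $\zeta\in\partial_L\psi(x)$;
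- $\Phi$, the real-analytic $\varphi$ with $\varphi<\ell$ and $h(x,\nabla\varphi(x))>0$ everywhere.

For $(Q)$, the class $\Psi$ is that of [17]. We have $\Phi\subset\Psi\subset\mathcal S$. Indeed, Clarke's generalized gradient is the convex hull of $\partial_L\psi$ [4], so along any arc
$$-(\psi\circ\gamma)'\le\max_{\zeta\in\partial_L\psi(\gamma)}\langle-\zeta,\dot\gamma\rangle\le L(\gamma,\dot\gamma)\quad\text{a.e.}$$

Without a growth condition, $d$ and $V$ need not be lsc, and we have to close them. A *gauge* is an lsc function $\rho:\Omega\times\Omega\to\mathbb R\cup\{+\infty\}$ that vanishes on the diagonal, obeys the triangle inequality and satisfies $\rho\le d$. An extended-valued function $w$ is *$\rho$-dominated* if $w(x)\le\rho(x,y)+w(y)$ whenever $\rho(x,y)<\infty$.

**(H2)** For some gauge $\rho$ there is an lsc $\rho$-dominated function $w$ with $-\infty<w\le\ell$.

This holds if $L\ge0$ and $\ell$ is bounded below: take $\rho=0$ and $w$ constant. It is also necessary for $\mathcal S\ne\emptyset$, since $u(x)-u(y)$ is a gauge for every subsolution $u$.

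Under (H2), taking suprema shows that there is a largest gauge $\hat d$, and a largest lsc $\hat d$-dominated function $\hat V\le\ell$. Clearly $-\infty<\hat V\le V$. Concatenation of arcs also gives:

$$\text{if $d$ and $V$ are lsc and never $-\infty$, then (H2) holds, $\hat d=d$ and $\hat V=V$.}\tag{1}$$

We define the *Aubry set* and, when $\hat V(x_0)<\infty$, the *optimal set* by
$$\mathcal A:=\{z: L(z,0)\le0,\ \text{ or }\ \hat d(z,y)+\hat d(y,z)=0\text{ for some }y\ne z\},$$
$$M:=\{z:\hat d(x_0,z)+\hat V(z)=\hat V(x_0)\}.$$

**Theorem 1.** *Assume (H1) and (H2).*

*(a) We have $\hat V=\sup_{u\in\mathcal S}u$ on $\Omega$. If $\hat V(x_0)<\infty$, then*
$$\hat V(x_0)=\max_{u\in\mathcal S}u(x_0),$$
*and some maximizer $\psi$ is real-analytic, strict and less than $\ell$ throughout the open set $\Omega\setminus(M\cup\mathcal A)$. No maximizer is both strict and less than $\ell$ at any point of $M\cup\mathcal A$.*

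*(b) The set $\mathcal A$ is empty if and only if $\Phi\neq\emptyset$, and this is the case if $L>0$. When $\mathcal A$ is empty, $\mathcal S$ is the uniform closure of $\Phi$, and an increasing sequence in $\Phi$ converges to $\hat V$ at every point. In particular $\hat V=\sup_\Phi\varphi=\sup_\Psi\psi$.*

For $(Q)$, the theorem takes the following form.

**Corollary 1.** *Under the hypotheses stated for $(Q)$,*
$$\min(Q)=\sup_{\varphi\in\Phi}\varphi(x_0)=\sup_{\psi\in\Psi}\psi(x_0)=\max_{u\in\mathcal S}u(x_0),$$
*and $M$ is the union of the optimal trajectories, a compact set. There is a continuous $\psi:\mathbb R^n\to\mathbb R$, a uniform limit of elements of $\Phi$, such that:*

1. *an admissible $(T,\gamma)$ is optimal if and only if $T+\ell(\gamma(T))=\psi(x_0)$;*
2. *$\psi$ is real-analytic on $\mathbb R^n\setminus M$;*
3. *$1+\langle\nabla\psi(x),v\rangle>0$ for $x\in A\setminus M$ and $v\in F(x)$, and $\psi<\ell$ on $C\setminus M$.*

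*Linear growth may be replaced by local boundedness of $F$ together with the following condition:*

*(K) for every compact $K$ and every $\tau>0$, the trajectories in $A$ of duration at most $\tau$ with both endpoints in $K$ lie in a common compact set.*

Several ideas in the proof come from elsewhere. Subsolutions that are strict and smooth outside an Aubry set, obtained by averaging, are due to Fathi and Siconolfi [8] for coercive Hamiltonians, where all subsolutions are locally Lipschitz. Closed transitive relations were represented by continuous monotone functions by Auslander [1] and Levin [14]. Matoušková [15] extended continuous functions that are Lipschitz for an lsc metric. Lemma 2 below is a variant of these results. Lemma 5 uses Krylov's shaking of the coefficients [12], and the subsequent gluing follows [3] and [8].

The closest results to part (b), and to Corollary 2 below, concern cone fields. Minguzzi [16] characterized the validity of the Lorentzian distance formula with smooth functions, and Bernard and Suhr [2] approximated continuous causal functions by smooth ones. Part (b) and Corollary 2 are counterparts of these for $(P)$. The main new point is part (a): attainment without any constraint qualification, with analyticity off an exactly identified set. To our knowledge this is new already for $(Q)$.

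Section 2 proves Theorem 1. Section 3 gives the criterion for smooth duality and proves Corollary 1. Section 4 shows that the results are sharp.

## 2 Proof of Theorem 1

From now on "dominated" means $\hat d$-dominated. By maximality of $\hat d$, a continuous real function is a subsolution if and only if it is dominated. Hence $u\le\hat V$ for all $u\in\mathcal S$. Maxima and minima of dominated functions are dominated. Being a subsolution is a local property, since arcs can be subdivided.

Fix compact sets $K_j\subset\operatorname{int}K_{j+1}$ with union $\Omega$. Given subsolutions $u_1,u_2,\dots$, choose $\lambda_j>0$ proportional to $2^{-j}/(1+\max_{K_j}|u_j|)$, with $\sum\lambda_j=1$. The series $\sum\lambda_ju_j$ converges locally uniformly to a subsolution, which we call an *average* of the $u_j$. Finite families are made infinite by repetition.

If $h(z,p)>0$, there are $c>0$ and an open ball $B$ centered at $z$, with $\bar B\subset\Omega$, such that
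$$L(x,v)+\langle p,v\rangle\ge c(1+\|v\|)\qquad\forall x\in\bar B,\ v\in\mathbb R^n.\tag{2}$$
For large $v$ this follows from superlinearity, and for bounded $v$ from lower semicontinuity and compactness.

**Lemma 1.** *If a subsolution $u$ is strict at $z$, then $z\notin\mathcal A$. If also $u\in\mathcal S$ and $u(z)<\ell(z)$, then $u(z)<\hat V(z)$.*

*Proof.* Let $\beta$ be smooth, supported in a sufficiently small neighborhood of $z$, with $\beta(z)=1$. By (2) with $p=\nabla u(z)$, the function $u+\varepsilon\beta$ is a subsolution for small $\varepsilon>0$. Given $y\neq z$, we may take $\beta(y)=0$, and then
$$\hat d(z,y)+\hat d(y,z)\ge\big(u(z)+\varepsilon-u(y)\big)+\big(u(y)-u(z)\big)>0.$$
Also $L(z,0)\ge h(z,p)>0$, so $z\notin\mathcal A$. In the second case, lower semicontinuity of $\ell$ lets us arrange that $u+\varepsilon\beta\in\mathcal S$. Then $u(z)+\varepsilon\le\hat V(z)$. □

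A *bracket* on a set is a pair $(g,f)$ of dominated functions on that set with $g\le f$, where $g<+\infty$ is upper semicontinuous (usc) and $f>-\infty$ is lsc.

For $K$ compact and $a:K\to\mathbb R$ continuous, define on $\Omega$
$$a^\downarrow(x):=\min_{y\in K}\{\hat d(x,y)+a(y)\},\qquad a^\uparrow(x):=\max_{y\in K}\{a(y)-\hat d(y,x)\}.$$
Both functions are dominated; $a^\downarrow>-\infty$ is lsc and $a^\uparrow<+\infty$ is usc. On $K$ both are bounded and $a^\downarrow\le a\le a^\uparrow$, with equality if $a$ is dominated. If $w$ is dominated on a set containing $K$, then on that set
$$w|_K\le a\ \Rightarrow\ w\le a^\downarrow,\qquad\quad w|_K\ge a\ \Rightarrow\ w\ge a^\uparrow.\tag{3}$$

**Lemma 2.** *For every bracket $(g,f)$ on $\Omega$ there is a subsolution $u$ such that $g\le u\le f$, and $u<f$ wherever $g<f$.*

*Proof. Step 1: a bracket on a compact set $K$ contains a continuous dominated function.* Since $g$ is bounded above and $f$ is bounded below, Hahn's insertion theorem gives a continuous real $a$ with $g\le a\le f$. By (3),
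$$g\le a^\downarrow\le a\le a^\uparrow\le f\quad\text{on }K.\tag{4}$$
Replace $f$ by $a^\downarrow$. Then choose a new $a$ for the new bracket and replace $g$ by $a^\uparrow$. We may therefore assume that $g$ and $f$ are bounded.

For a bounded bracket, choose $a$ as in (4) and put
$$g':=\tfrac12(g+a^\uparrow),\qquad f':=\tfrac12(a^\downarrow+f).$$
By (4), $(g',f')$ is a bracket with $g\le g'\le f'\le f$ and $f'-g'\le\frac12(f-g)$. Iterating gives two sequences with a common uniform limit. This limit is dominated, usc and lsc.

*Step 2: extension.* Let $a$ be continuous and dominated on a compact set $K$, with $g\le a\le f$ there. By (3), the pair $(\max\{g,a^\uparrow\},\min\{f,a^\downarrow\})$ is a bracket on $\Omega$, and both members equal $a$ on $K$. Step 1 therefore extends $a$ to any larger compact set, keeping these properties. Using the sets $K_j$ successively, we extend $a$ to a subsolution between $g$ and $f$.

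*Step 3.* By Step 2 with $K=\{z\}$, there is a subsolution $u_z$ between $g$ and $f$ with any prescribed real value in $[g(z),f(z)]$ at $z$. This settles the case $g\equiv f$. If $g(z)<f(z)$, choose $u_z(z)<f(z)$; then $u_z<f$ near $z$. Countably many of these neighborhoods cover $\{g<f\}$, and an average of the corresponding $u_z$ has the required properties. □

We next make the inserted function affine and strict near a given point.

**Lemma 3.** *Let $(g,f)$ be a bracket on $\Omega$, and let $z\notin\mathcal A$ satisfy $g(z)<f(z)$. There is a subsolution $u$ with $g\le u\le f$ which is affine near $z$, is strict at $z$, and satisfies $g(z)<u(z)<f(z)$.*

*Proof.* The lsc convex function $L(z,\cdot)$ is the supremum of its affine minorants, and $L(z,0)>0$. Hence $h(z,p)>0$ for some $p$. Take $B$ as in (2), let $S:=\partial B$, and fix a real $m$ with $g(z)<m<f(z)$. The functions
$$g_1:=\max\{g,\ m-\hat d(z,\cdot)\},\qquad f_1:=\min\{f,\ m+\hat d(\cdot,z)\}$$
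form a bracket, and both equal $m$ at $z$. Since $g(z)<m$ and $z\notin\mathcal A$,
$$g_1(s)<m+\hat d(s,z)\qquad\forall s\ne z.$$

Let $u_1$ be given by Lemma 2 for $(g_1,f_1)$. At each $s$, either $u_1(s)=g_1(s)$ or $u_1(s)<f_1(s)$. In both cases $u_1(s)<m+\hat d(s,z)$ for $s\in S$. As $S$ is compact, the function $a:=u_1|_S$ satisfies $a^\uparrow(z)<m=u_1(z)$.

Now apply Lemma 2 to the bracket $(\max\{g,a^\uparrow\},u_1)$. We obtain a subsolution $u_2$ with
$$g\le u_2\le u_1,\qquad u_2=u_1\text{ on }S,\qquad u_2(z)<m.$$
Put $\varepsilon:=(m-u_2(z))/3$ and $q(x):=m-\varepsilon+\langle p,x-z\rangle$. By (2), $q$ is a subsolution on $B$. Define
$$u:=\min\{u_1,\max\{u_2+\varepsilon,\,q\}\}\ \text{ on }B,\qquad u:=u_1\ \text{ outside }B.$$
Near $S$ we have $u_2+\varepsilon>u_1$, so $u=u_1$ there. Thus $u$ is locally, hence globally, a subsolution, and $u_2\le u\le u_1$. Near $z$ we have $u_2+\varepsilon<q<u_1$, so $u=q$. Finally, $g(z)\le u_2(z)<q(z)<m<f(z)$. □

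For the smoothing we use Ioffe's theorem [11] in the following form. Let $\Lambda:\mathbb R^n\times\mathbb R^n\to[0,+\infty]$ be lsc and convex in its second variable. If $y_k\to y$ strongly and $v_k\to v$ weakly in $L^1$ of a bounded interval, then $\int\Lambda(y,v)\le\liminf\int\Lambda(y_k,v_k)$.

**Lemma 4.** *Let $K\subset\Omega$ be compact, with $L\ge c>0$ on $K\times\mathbb R^n$. Let $\gamma_k:[0,T_k]\to K$ be arcs, and let $y_k:[0,T_k]\to K$ be measurable with $\sup\|y_k-\gamma_k\|\to0$. Suppose that $I_k:=\int_0^{T_k}L(y_k,\dot\gamma_k)\,dt$ is bounded. Then along a subsequence the endpoints of $\gamma_k$ converge to those of an arc $\gamma$ with $J(\gamma)\le\liminf I_k$.*

*Proof.* Since $cT_k\le I_k$, we may assume that $T_k\to T$ and that $I_k$ converges to its lower limit. Extend the $\gamma_k$ by constants to a common bounded interval. For each $R$ and each measurable $E\subset[0,T_k]$, (H1) gives $R\int_E\|\dot\gamma_k\|\le I_k+b|E|$. So the derivatives are equi-integrable.

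Along a subsequence, $\gamma_k\to\gamma$ uniformly and $\dot\gamma_k\to\dot\gamma$ weakly in $L^1$. In particular $\gamma_k(T_k)\to\gamma(T)$. If $T=0$, nothing more is needed. Otherwise apply Ioffe's theorem on $[0,T']$ with $T'<T$, taking $\Lambda=L$ on $K\times\mathbb R^n$ and $\Lambda=+\infty$ elsewhere, and let $T'\uparrow T$. □

**Lemma 5.** *Let $B,p,c$ satisfy (2), let $w$ be a subsolution, let $K\subset B$ be compact, and let $\eta>0$. There is $\varphi\in C^\infty(\mathbb R^n)$ with $|\varphi-w|\le\eta$ and $h(x,\nabla\varphi(x))\ge0$ on $K$.*

*Proof.* Replacing $L$ by $L+\langle p,v\rangle$ and $w$ by $w-\langle p,\cdot\rangle$, we may assume $p=0$.

A *$\delta$-polygon* is an arc $\gamma$ in $B$ made of finitely many affine pieces, each carrying a tag $y_i\in B$ such that $\|\gamma(t)-y_i\|<\delta$ on the whole closed piece. Its cost is $\sum s_iL(y_i,v_i)$, where $s_i>0$ and $v_i$ are the durations and velocities of the pieces. The empty polygon is allowed. For $x\in B$, put
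$$w_\delta(x):=\inf\{\operatorname{cost}(\gamma)+w(\gamma(T)):\ \gamma\text{ a $\delta$-polygon with }\gamma(0)=x\}.$$
Then $\min_{\bar B}w\le w_\delta\le w$. A small translate of a $\delta$-polygon is a $\delta$-polygon with the same tags and cost. Hence $w_\delta$ is usc, and so measurable.

We claim that $w_\delta\to w$ uniformly on $B$ as $\delta\to0$. Otherwise there are $\theta>0$, $\delta_k\to0$ and $\delta_k$-polygons with
$$\operatorname{cost}(\gamma_k)+w(\gamma_k(T_k))\le w(\gamma_k(0))-\theta.$$
These costs are bounded. Lemma 4 gives an arc with $J(\gamma)+w(\gamma(T))\le w(\gamma(0))-\theta$, which is impossible.

Take $\delta<\operatorname{dist}(K,\partial B)$ and a smooth probability density $\kappa$ supported in $\{\|y\|<\delta/2\}$. Extend $w_\delta$ by zero and put $\varphi(x):=\int w_\delta(x+y)\kappa(y)\,dy$. For small $\delta$ we have $|\varphi-w|\le\eta$ on $K$.

Let $x\in K$, $L(x,v)<\infty$, $\|y\|<\delta/2$, and let $s>0$ satisfy $s\|v\|<\delta/2$. The segment from $x+y$ to $x+y+sv$, tagged by $x$, can be placed before any $\delta$-polygon starting at $x+y+sv$. Therefore
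$$w_\delta(x+y)\le sL(x,v)+w_\delta(x+y+sv).$$
Integrating against $\kappa$, dividing by $s$ and letting $s\downarrow0$ gives $L(x,v)+\langle\nabla\varphi(x),v\rangle\ge0$. □

We also use Whitney's approximation theorem [20]. If $U\subset\mathbb R^n$ is open, $\varphi_0\in C^1(U)$, and $e>0$ is continuous on $U$, then some real-analytic $\varphi$ satisfies $|\varphi-\varphi_0|+\|\nabla\varphi-\nabla\varphi_0\|<e$ on $U$.

**Lemma 6.** *Let $(g,f)$ be a bracket on $\Omega$. The set $U:=\{g<f\}\setminus\mathcal A$ is open. There is a subsolution $\psi$ with $g\le\psi\le f$ which on $U$ is real-analytic, is strict, and satisfies $g<\psi<f$.*

*Proof.* If $U=\emptyset$, apply Lemma 2. Otherwise, Lemma 3 gives for each $z\in U$ a subsolution $u_z$ between $g$ and $f$ and an open ball around $z$ with the following properties. On the ball, $u_z$ is affine and $g<u_z<f$, and (2) holds with $p=\nabla u_z$. By Lemma 1 the ball lies in $U$, so $U$ is open.

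Choose a locally finite smooth partition of unity $(\chi_j)_{j\ge1}$ on $U$ such that each support $E_j$ is a compact subset of one of these balls. Call that ball $B_j$, with associated data $u_j,p_j,c_j$. Let $\psi_0=\sum\lambda_ju_j$ be an average. Then $g\le\psi_0\le f$, with strict inequalities on $U$. Moreover
$$\psi_0=(1-\lambda_j)w_j+\lambda_j\langle p_j,\cdot\rangle\quad\text{on }B_j,$$
where $w_j$ is the subsolution $(1-\lambda_j)^{-1}\sum_{i\ne j}\lambda_iu_i$ plus a constant.

Put $\sigma:=\sum\chi_j\lambda_jc_j$, a positive continuous function on $U$. Choose a positive continuous $\varepsilon$ on $U$ lying below the positive lsc function
$$\min\{\psi_0-g,\ f-\psi_0,\ \operatorname{dist}(\cdot,\mathbb R^n\setminus U)\}.$$
Then choose $\eta_j>0$ such that $\eta_j<\varepsilon/2$ and $\eta_j\|\nabla\chi_j\|\le2^{-j-1}\sigma$ on $E_j$.

Apply Lemma 5 to $w_j$ on $E_j$, multiply the result by $1-\lambda_j$, and add $\lambda_j\langle p_j,\cdot\rangle$. We obtain smooth functions $\varphi_j$ such that, for $x\in E_j$ and all $v$,
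$$|\varphi_j(x)-\psi_0(x)|\le\eta_j,\qquad L(x,v)+\langle\nabla\varphi_j(x),v\rangle\ge\lambda_jc_j(1+\|v\|).$$
Let $\varphi_0:=\sum\chi_j\varphi_j$. Since $\sum\nabla\chi_j=0$,
$$\nabla\varphi_0=\sum\chi_j\nabla\varphi_j+\sum(\varphi_j-\psi_0)\nabla\chi_j,$$
and the last sum has norm at most $\sigma/2$. Also $|\varphi_0-\psi_0|<\varepsilon/2$. Whitney's theorem with $e=\frac12\min\{\varepsilon,\sigma\}$ gives a real-analytic $\varphi$ on $U$ with $|\varphi-\psi_0|<\varepsilon$ and
$$L(x,v)+\langle\nabla\varphi(x),v\rangle\ge\sigma(x)(1+\|v\|)-\sigma(x)\|v\|=\sigma(x)>0.$$

Define $\psi:=\varphi$ on $U$ and $\psi:=\psi_0$ on $\Omega\setminus U$. By the choice of $\varepsilon$, the function $\psi$ is continuous and satisfies the required bounds.

It remains to check the subsolution inequality. It holds for arcs in $U$ by the last display. For any other arc, let $t_1\le t_2$ be the first and last times at which it lies in $\Omega\setminus U$. The inequality holds on $[0,t_1]$ and on $[t_2,T]$ by the previous case and continuity. It holds on $[t_1,t_2]$ because $\psi=\psi_0$ at both endpoints. Adding the three inequalities completes the proof. □

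We can now prove the theorem.

*Part (a).* For any real $m\le\hat V(x_0)$, the pair $(m-\hat d(x_0,\cdot),\hat V)$ is a bracket. Lemma 6 gives $\psi\in\mathcal S$ with $\psi(x_0)\ge m$. As $x_0$ is arbitrary, $\hat V=\sup_{\mathcal S}u$.

If $\hat V(x_0)<\infty$, take $m=\hat V(x_0)$. The two members of the bracket then agree exactly on $M$, so $\psi$ is a maximizer with the stated properties. Any maximizer $u$ satisfies $u(z)\ge m-\hat d(x_0,z)=\hat V(z)$ for $z\in M$. The last assertion of (a) therefore follows from Lemma 1.

*Part (b).* If $\Phi\ne\emptyset$, then $\mathcal A=\emptyset$ by Lemma 1. If $L>0$, then $h(x,0)>0$ for all $x$ by (H1). The zero function is then a subsolution that is strict everywhere, and again $\mathcal A=\emptyset$.

Suppose now that $\mathcal A=\emptyset$. By (a), $\mathcal S\ne\emptyset$. For $u\in\mathcal S$ and $\varepsilon>0$, Lemma 6 applied to $(u-\varepsilon,u)$ gives an element of $\Phi$ within $\varepsilon$ of $u$. Since $\mathcal S$ is closed under uniform limits, it is the uniform closure of $\Phi$.

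By Lindelöf's property, applied to the open sets $\{(x,r):r<u(x)\}$, the function $\hat V$ is the supremum of countably many elements of $\mathcal S$. Taking finite maxima gives $u_k\in\mathcal S$ with $u_k\uparrow\hat V$. Lemma 6 provides $\varphi_k\in\Phi$ with
$$u_k-\frac1k<\varphi_k<u_k-\frac1{k+1}.$$
This sequence is increasing and converges to $\hat V$. □

## 3 Smooth duality

Theorem 1 identifies the exact condition that replaces linear growth in [17].

**Corollary 2.** *Assume (H1) and $d>-\infty$. The following are equivalent:*

1. *$d$ is lsc on $\Omega\times\Omega$;*
2. *$V=\sup_{\mathcal S}u$ on $\Omega$ for every lsc $\ell$ equal to $+\infty$ outside a compact set;*
3. *$V=\sup_{\mathcal S}u$ on $\Omega$ whenever $\ell$ is $0$ at one point and $+\infty$ elsewhere.*

*If these hold and $\ell$ is any lsc function for which $V>-\infty$, then $V=\sup_{\mathcal S}u$ on $\Omega$ if and only if $V$ is lsc. If $L>0$, all these statements remain true with $\Psi$ or $\Phi$ in place of $\mathcal S$.*

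*Proof.* Assume 1, and let $\ell=+\infty$ outside a nonempty compact set $C$. Then $V(x)=\min_{y\in C}\{d(x,y)+\ell(y)\}$ is lsc and never $-\infty$. So 2 follows from (1) and Theorem 1. Clearly 2 implies 3.

If 3 holds, then, with $u$ ranging over all subsolutions,
$$d(x,y)=\sup\{u(x):u(y)\le0\}\le\sup\{u(x)-u(y)\}\le d(x,y).$$
Thus $d$ is a supremum of continuous functions of $(x,y)$, which gives 1.

For general $\ell$, sufficiency follows from (1) and Theorem 1, and necessity holds because a supremum of continuous functions is lsc. If $L>0$, the suprema over the three classes coincide: by Theorem 1(b) if (H2) holds, and because all three classes are empty otherwise. □

The criterion allows blow-up. For instance, let $A=\mathbb R^n$ and $F(x)=\{v:\|v\|\le1+\|x\|^2\}$. Trajectories escape to infinity in finite time and (K) fails, but $d$ is continuous.

*Proof of Corollary 1.* Linear growth implies (K) by Gronwall's lemma, so we assume (K). The Lagrangian associated with $(Q)$ satisfies (H1) and $L\ge1$. By (K) and Lemma 4 with $y_k=\gamma_k$, the function $d$ is lsc and is attained when finite. As above, $V$ is lsc and bounded below, and it too is attained when finite. Hence $\hat d=d$ and $\hat V=V$ by (1), and $\mathcal A=\emptyset$.

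Every point of an optimal trajectory lies in $M$. Conversely, if $z\in M$, a fastest trajectory from $x_0$ to $z$ followed by an optimal one from $z$ is optimal for $(Q)$. So $M$ is the union of the optimal trajectories. It is closed because it equals $\{z:d(x_0,z)+V(z)\le V(x_0)\}$. It is bounded by (K), since optimal trajectories have endpoints in $\{x_0\}\cup C$ and durations at most $V(x_0)-\min_C\ell$. The remaining assertions are those of Theorem 1. □

Taking $\ell=0$ on $C$ gives the minimal time function $T_C^A$ of the target $C$ under the state constraint $A$. Under the hypotheses of Corollary 1, it is on $A$ the limit of one increasing sequence of real-analytic functions satisfying
$$1+\langle\nabla\varphi_k(x),v\rangle>0\quad(x\in A,\ v\in F(x)),\qquad\varphi_k<0\ \text{ on }C.$$
At each $x_0\in A$ where $T_C^A$ is finite, it is touched from below by a continuous subsolution that is analytic outside the time-optimal trajectories from $x_0$. This holds even if $T_C^A$ is discontinuous at $x_0$.

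## 4 Examples

**Example 1 (continuity on $M$ cannot be improved).** Let $\omega:[0,1]\to[0,1]$ be continuous with $\omega(0)=0$. In $(Q)$ take $A=\mathbb R^2$, $F\equiv\{(1,0)\}$, $x_0=0$, and
$$C=\{(1-\omega(r),r):0\le r\le1\},\qquad\ell=0\text{ on }C.$$
Then $\min(Q)=1$ and $M=[0,1]\times\{0\}$. Every maximizer $u\in\mathcal S$ satisfies $u(t,0)=1-t$ for $t\in[0,1]$. It also satisfies $u(t,r)\le1-t-\omega(r)$ whenever $t+\omega(r)\le1$. Hence
$$u(t,0)-u(t,r)\ge\omega(r)\qquad\text{for }0\le t<1\text{ and small }r\geq0.$$
Since $\omega$ is arbitrary, no modulus of continuity can be guaranteed near any point of $M$. In particular, the exceptional set in Corollary 1 cannot be reduced. For $\omega(r)=\sqrt r$ the target is an arc of a parabola, and the supremum over $\Psi$ is not attained.

**Example 2 (linear growth cannot simply be omitted).** Identify $\mathbb R^2$ with $\mathbb C$. In $(Q)$ take $A=\mathbb C$, $F(z)=\{z^2\}$, $C=\{1,-1\}$, $\ell(1)=3$, $\ell(-1)=0$ and $x_0=1$. The trajectory $1/(1-t)$ never returns to $C$, so $\min(Q)=3$.

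For $\varepsilon>0$, the trajectory $1/(1+i\varepsilon-t)$ joins $1/(1+i\varepsilon)$ to $1/(-1+i\varepsilon)$ in time $2$. Letting $\varepsilon\to0$ gives $u(1)\le2+u(-1)\le2$ for every $u\in\mathcal S$. There is thus a duality gap, and $d$ is not lsc at $(1,-1)$.

**Example 3 (Lipschitz duality can fail when $\mathcal A\ne\emptyset$).** This uses a phenomenon familiar for Lyapunov functions; compare [7]. Let $\Gamma\subset[0,1]$ be the ternary Cantor set and $\Omega=\mathbb R$. Put $L(x,v)=0$ if $v=\operatorname{dist}(x,\Gamma)$, and $L(x,v)=+\infty$ otherwise. Let $\ell(0)=1$, $\ell(1)=0$, $\ell=+\infty$ elsewhere, and $x_0=0$.

The points of $\Gamma$ are equilibria of a Lipschitz vector field, so $\min(P)=1$. One minus the Cantor function, extended by constants, belongs to $\mathcal S$ and attains this value. On the other hand, every $\psi\in\Psi$ is nondecreasing on each gap of $\Gamma$. Since $\psi$ is locally Lipschitz and $\Gamma$ has measure zero, $\psi(0)\le\psi(1)\le0$. Lipschitz duality therefore fails here, while the continuous duality of Theorem 1(a) is exact and attained.
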